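# Sharp Limits of Covariance-Based Community Detection in Partial Correlation Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Blockbuster algorithm of Brownlees, Gudmundsson and Lugosi clusters $n$ time series using the sample covariance matrix of $T$ observations. We determine its worst-case performance under their assumptions of strong mixing with exponent $\gamma_1$ and generalised exponential tails with exponent $\gamma_2\le 2$. The latent graph is taken to have comparable community sizes and comparable expected degrees growing faster than $\log n$. The critical sample size is of order $n(\log n)^{\kappa}$, where $\kappa=1/\gamma_1+2/\gamma_2-1$. Between $n$ and a small multiple of this size, there is an admissible process for which no function of the sample covariance matrix beats guessing. Between a large multiple of it and order $n^{3/2}$, the worst-case fraction of series that Blockbuster misclusters is of exact order $(n/T)^2$. A variant that uses the raw observations is consistent whenever $T/n\to\infty$.

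## 1 Introduction

Large economic panels often contain groups of series that move together. Brownlees, Gudmundsson and Lugosi (2020), henceforth BGL, model this by letting an unobserved stochastic block model determine the partial correlations of the panel. Their algorithm, Blockbuster, estimates the groups by spectral clustering of the sample covariance matrix $\hat\Sigma$.

BGL specify no time series model. They ask only for strong mixing coefficients of size $\exp(-cm^{\gamma_1})$ and tails of size $\exp(-cs^{\gamma_2})$. With edge probabilities of order $\rho_n$, they bound the misclustered fraction by

$$O\Big(\frac nT+\frac{\log n}{n\rho_n}\Big)\quad\text{provided that}\quad T=\Omega(n^{2/\gamma-1}),\qquad \frac1\gamma=\frac1{\gamma_1}+\frac1{\gamma_2}>1. \tag{1}$$

Even for geometrically mixing sub-Gaussian data, this requires $n^2$ observations.

This paper shows how far the rate and the sample size in (1) can be improved. We assume comparable community sizes, comparable expected degrees and $n\rho_n/\log n\to\infty$. Put

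$$\kappa=\frac1{\gamma_1}+\frac2{\gamma_2}-1 .$$

We first prove that $T\ge Cn(\log n)^\kappa$ observations suffice, and that the misclustered fraction is then $O_P((n/T)^2)$. In the example above, $n^2$ becomes $n\log n$.

We then construct two examples showing that both improvements are best possible. In the first, the graph consists of two disjoint cliques and $n\le T\le cn(\log n)^\kappa$. Rare bursts in the data plant false partitions in $\hat\Sigma$ that cannot be told apart from the true one, so every procedure based on $\hat\Sigma$ alone fails. In the second, the observations switch independently between two Gaussian regimes. Blockbuster then misclusters a fraction of order at least $(n/T)^2$ for $n\ll T\le cn^{3/2}$.

Finally, we give an algorithm that attains the rate $n/T$ for all $T\ge n$. The factor $(\log n)^\kappa$ is therefore the worst-case cost of reducing the data to $\hat\Sigma$.

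Three lines of earlier work are relevant. The first is covariance estimation under dependence. Spectral norm bounds are available under $\beta$-mixing (Banna, Merlevède and Youssef, 2016) and under coupling or Lipschitz-type conditions (Han and Li, 2020; Nakakita, Alquier and Imaizumi, 2022). Strong mixing implies none of these conditions. Under strong mixing, the usual method combines the scalar inequality of Merlevède, Peligrad and Rio (2011) with a net, which costs a power of $n$; see Luo et al. (2026) for a recent instance. We know of no earlier bound in this setting with the optimal sample size.

The second line concerns independent data. Adamczak et al. (2010) observed that rare long vectors can force a logarithmic factor, and Oliveira (2016) showed that the smallest eigenvalue escapes it. Our concentration proof uses the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013), in the variational form of Allen-Zhu, Liao and Orecchia (2015).

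The third line is the clustering of variables. Bunea et al. (2020) study exact recovery from independent observations. Martin et al. (2026) prove weak and strong consistency of covariance-based spectral clustering for network time series models, using $\beta$-mixing. Neither treats the worst case over the class of processes allowed by BGL.

Section 2 states the results and Section 3 concludes. All proofs are in Appendix A.

## 2 Methodology

The vertices $1,\dots,n$ are split into communities $\mathcal V_1,\dots,\mathcal V_k$, and $s(i)$ is the community of vertex $i$. The graph $\mathcal G$ has a symmetric adjacency matrix $A$ with independent entries for $i\le j$. With probability $\rho_n\theta_i\theta_jB_{s(i)s(j)}$, the entry $A_{ij}$ is an independent weight in $(0,\bar w]$ with mean $\mu$. Otherwise it is zero.

Let $D$ be the degree matrix and $M=D^{-1/2}AD^{-1/2}$, with zero rows for isolated vertices. Given $\mathcal G$, the observations $Y_t\in\mathbb R^n$ form a centred stationary process with covariance

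$$\Sigma=\sigma^2\big(I+\phi(I-M)\big)^{-1}.$$

The scale plays no role, so we set $\sigma^2=1+\phi$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\Sigma$ then lie in $[1/2,1+\phi]$. Let $U$ hold its top $k$ eigenvectors, let $U_i\in\mathbb R^k$ be the $i$-th row of $U$, and put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$.

### 2.1 The Blockbuster Algorithm

**Algorithm 1 (BGL).**

1. Compute $\hat\Sigma=T^{-1}\sum_{t=1}^TY_tY_t'$.
2. Let $\hat U$ hold its top $k$ eigenvectors.
3. Scale the rows of $\hat U$ to unit length, replacing any zero row by an arbitrary unit vector.
4. Partition the scaled rows by $k$-means.

Like BGL, we take $k$ as known and assume that $k$-means is solved exactly. We write $\mathrm{err}$ for the fraction of misclustered vertices, minimised over relabellings.

### 2.2 Theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_q=(\mathbb E\|\xi\|^q)^{1/q}$. Positive constants $c,C$ depend only on the fixed quantities in the assumptions, and $n$ is taken large. "With high probability" means with probability tending to one.

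**Assumption 1.** The quantities $k\ge2$, $\phi>0$, $\mu$, $\bar w$, $B$ and $c_0>0$ are fixed. (i) $B$ is positive definite with non-negative entries. (ii) $|\mathcal V_s|\ge c_0n$ and $c_0\le\theta_i\le1/c_0$. (iii) $n\rho_n/\log n\to\infty$.

Part (iii) is the condition under which the graph term in (1) vanishes. Part (ii) is not among the stated assumptions of BGL, although their proof uses lower bounds of this kind.

**Assumption 2.** Conditionally on $\mathcal G$, the process $X_t=\Sigma^{-1/2}Y_t$ satisfies the following for fixed $\gamma_1,c_1>0$, $\gamma_2\in(0,2]$ and $c_2\ge2$.

(i) Its strong mixing coefficients obey $\alpha(m)\le\exp(-c_1m^{\gamma_1})$ for $m\ge1$.

(ii) $\|x'X_t\|_q\le c_2q^{1/\gamma_2}$ for all unit vectors $x$ and all $q\ge2$.

Here $\alpha(m)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E\in\sigma(X_t:t\le r)$ and $F\in\sigma(X_t:t\ge r+m)$. Part (ii) is the moment form of the tail condition of BGL. We do not need their restriction $\gamma<1$.

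The first lemma removes the graph term from (1).

**Lemma 1.** *Under Assumption 1, the following hold with high probability, for a constant $\delta_0>0$ and deterministic $o(1)$ terms.*

*(i) $\lambda_k\ge1+\delta_0$ and $\max_{i>k}|\lambda_i-1|=o(1)$.*

*(ii) There are orthonormal $x_1,\dots,x_k\in\mathbb R^k$ and numbers $r_i\in[c,C]$ such that $\max_i\|\sqrt n\,U_i-r_ix_{s(i)}\|=o(1)$.*

We call a graph with these properties *good*. The next result does not involve the graph, and holds for any positive definite $\Sigma$.

**Theorem 1 (Concentration).** *Let Assumption 2 hold and $T\ge n$. With probability at least $1-Cn^{-1/2}$,*

$$-C\sqrt{\frac nT}\;\Sigma\;\preceq\;\hat\Sigma-\Sigma\;\preceq\;C\Big(\sqrt{\frac nT}+\frac{n(\log n)^\kappa}{T}\Big)\Sigma .$$

The term $\sqrt{n/T}$ is the same as for independent Gaussian data. Dependence and heavy tails affect only the constant and the second term of the upper bound.

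The next lemma passes from eigenvectors to clusters, in the manner of Rohe, Chatterjee and Yu (2011).

**Lemma 2.** *Let the graph be good. Apply steps 3 and 4 of Algorithm 1 to any $n\times k$ matrix $\hat U$ with orthonormal columns. Put $\tilde U=\hat U\hat U'U$ and $\epsilon=\|\tilde U-U\|_F$. Then $\mathrm{err}\le C\epsilon^2$. If $\epsilon$ is below a small constant, the clusters can be labelled so that:*

*(i) every misclustered vertex $i$ has $\|\tilde U_i-U_i\|\ge c/\sqrt n$;*

*(ii) every vertex $i$ assigned to cluster $s$ has $\tilde U_i'(x_v-x_s)\le(C\epsilon+o(1))\|\tilde U_i\|$ for all $v$.*

**Theorem 2 (Misclustered Vertices).** *Let Assumptions 1 and 2 hold. There is a constant $C_0$ such that, if $T\ge C_0n(\log n)^\kappa$, then Blockbuster satisfies*

$$\mathbb E[\mathrm{err}\cdot\mathbf 1_{\mathcal E}]\le C(n/T)^2$$

*for an event $\mathcal E$ of high probability. In particular $\mathrm{err}=O_P((n/T)^2)$. If $T/n^{3/2}\to\infty$, every vertex is correctly clustered with high probability.*

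### 2.3 Lower Bounds

The processes in this section may depend on $n$, $T$ and the graph. The constants in Assumption 2 are arbitrary and fixed.

**Theorem 3 (Sample Size).** *Let $n$ be even, and let the graph consist of two disjoint cliques on a uniformly random balanced partition. That is, $B=I_2$ and $\rho_n$, the $\theta_i$ and the weights all equal one. There is $c>0$ such that, for $n\le T\le cn(\log n)^\kappa$, some process satisfying Assumption 2 has*

$$\inf\ \mathbb E\,\mathrm{err}\ \ge\ \tfrac12-o(1).$$

*The infimum is over all estimators, possibly randomised, that depend on the data only through $\hat\Sigma$.*

Since $\mathrm{err}\le1/2$ for two communities, this is the performance of a random guess. It also shows that $(\log n)^\kappa$ in Theorem 1 cannot be replaced by anything of smaller order, because $\|\hat\Sigma-\Sigma\|\to0$ would make Blockbuster consistent.

**Theorem 4 (Rate).** *Take any model satisfying Assumption 1. There is $c>0$ such that, if $T/n\to\infty$ and $T\le cn^{3/2}$, then for some process satisfying Assumption 2 Blockbuster has*

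$$\mathrm{err}\ge c\,(n/T)^2$$

*with high probability. Given the graph, the observations of this process are independent draws from a mixture of two centred Gaussian laws.*

By Theorems 2 and 4, the worst-case sample size for exact recovery by Blockbuster is of order $n^{3/2}$.

### 2.4 Community Detection from the Raw Observations

The logarithmic factor can be avoided by discarding directions gradually, with fresh data at each step. Dimension halving appears in the robust estimators of Lai, Rao and Vempala (2016). The geometric allocation of observations follows median elimination (Even-Dar, Mannor and Mansour, 2006).

**Algorithm 2.** Start from $P_0=I$, $n_0=n$ and $j=0$. While $n_j>k$:

1. Put $T_j=\lfloor(2/3)^jT/6\rfloor$. Skip $T_j$ observations, and let $\hat\Sigma_j$ be the sample covariance of the next $T_j$.
2. Put $n_{j+1}=\max(k,\lceil n_j/2\rceil)$. Let $P_{j+1}$ project onto the top $n_{j+1}$ eigenvectors of $P_j\hat\Sigma_jP_j$ within the range of $P_j$. Increase $j$ by one.

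Then apply steps 3 and 4 of Algorithm 1 to an orthonormal basis of the final range.

**Theorem 5 (Linear Sample Size).** *Let Assumptions 1 and 2 hold and $T\ge n$. For every good graph, Algorithm 2 satisfies $\mathbb E[\mathrm{err}\mid\mathcal G]\le Cn/T$.*

### 2.5 Discussion

BGL suggest that shrinkage, or a preliminary estimate of the network, could replace the plain sample covariance. Theorem 3 covers thresholding, the graphical lasso, Gaussian quasi-likelihood and the removal of principal components, provided their tuning uses only $\hat\Sigma$. Shrinkage that preserves the ordered eigenvectors leaves the output of Blockbuster unchanged, so both lower bounds apply to it however it is tuned.

The linear sample size in Theorem 5 is optimal in the worst case by a standard argument. For two cliques and independent Gaussian data, there are $e^{cn}$ well-separated partitions whose pairwise Kullback–Leibler divergences are $O(T)$. Fano's inequality then excludes consistency when $T=o(n)$.

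The two lower bounds differ in scope. Theorem 3 concerns all covariance-based procedures on one family of graphs. Theorem 4 concerns Blockbuster alone, on every model in Assumption 1. Our upper bounds do not treat the extension of BGL with common factors.

## 3 Conclusion

Under Assumptions 1 and 2, the sample size in (1) can be lowered to order $n(\log n)^\kappa$, the sampling term can be squared, and the graph term can be dropped. In the worst case, no procedure based on the sample covariance works with a smaller order of observations, and Blockbuster has no faster rate below $n^{3/2}$ observations. Access to the raw data removes the logarithmic factor.

## A Proofs of Main Results

Except in Lemma 1 and the last step of Theorem 3, we argue conditionally on the graph. We use the scalar and matrix Bernstein inequalities and Gaussian concentration as in Vershynin (2018).

We also use the covariance inequality of Dehling and Philipp (1982). If $\xi,\eta$ take values in a separable Hilbert space and are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then

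$$|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\le C\alpha^{1/2}\|\xi\|_4\|\eta\|_4. \tag{2}$$

The constant is absolute; in particular it does not depend on the dimension. We set $\alpha(0)=1$, and for a time interval $\mathcal I$ we write $W_{\mathcal I}=\sum_{t\in\mathcal I}(X_tX_t'-I)$.

**Lemma A.1.** *(i) If $|\mathcal I|\le m$ and $x,y$ are unit vectors, then*

$$\|x'W_{\mathcal I}y\|_4\le C\sqrt m,\qquad\|W_{\mathcal I}y\|_4\le C\sqrt{nm},\qquad\big\|\|W_{\mathcal I}\|_F\big\|_4\le Cn\sqrt m. \tag{3}$$

*(ii) Let a scalar $\chi$ and an array $H$ with entries in $[-1,1]$ be functions of $(X_t)_{t\le r}$. Let $f(H,X)$ be a polynomial in the entries of $H$ and of $(X_t)_{t\ge r+m}$, of degree at most $q\ge1$ in the latter, whose coefficients have absolute sum $K$. Put $\bar f(h)=\mathbb Ef(h,X)$ for deterministic $h$. Then*

$$\big|\mathbb E\,\chi\,(f(H,X)-\bar f(H))\big|\le K(Cq)^{q/\gamma_2}\|\chi\|_4\,\alpha(m)^{1/2}. \tag{4}$$

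*Proof.* The variables $\xi_t=x'(X_tX_t'-I)y$ are centred, and their moments of each fixed order are bounded. For $t_1\le\dots\le t_4$ with largest consecutive gap $h$, applying (2) at that gap gives

$$|\mathbb E\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}|\le C\alpha(h)^{1/2}+C\alpha(t_2-t_1)^{1/2}\alpha(t_4-t_3)^{1/2}.$$

At most $3m(h+1)^2$ such quadruples have largest gap $h$. Summing gives $\mathbb E(\sum\xi_t)^4\le Cm^2$. The other bounds in (3) follow by Minkowski's inequality over coordinates. For (4), apply (2) and Hölder's inequality to each monomial. ∎

The exponent $\kappa$ arises in the next lemma.

**Lemma A.2.** *Let $H\succeq0$ be deterministic with $\|H\|_F\le1$. Let $|\mathcal I|\le m$ and $\Gamma=(X_s'HX_t)_{s,t\in\mathcal I}$. For even $q\ge\max(2,\log m)$,*

$$\|\Gamma\|_q\le C\big(q^\kappa(\sqrt n+q)+mq^{2/\gamma_2}\big).$$

*Proof.* Put $Z_t=H^{1/2}X_t$, and let $g\sim N(0,I)$ be independent of the process. Conditioning first on $Z_t$ and then on $g$, we get for $r\ge2$

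$$c\sqrt r\,\|Z_t\|_r\le\|g'Z_t\|_r\le c_2r^{1/\gamma_2}\|H^{1/2}g\|_r\le Cr^{1/\gamma_2}\big(\sqrt{\operatorname{tr}H}+\sqrt r\big).$$

As $\operatorname{tr}H\le\sqrt n$, this gives $\|Z_t\|_r^2\le Cr^{2/\gamma_2-1}(\sqrt n+r)$.

For an independent copy $X^*$ of $X_t$, Assumption 2(ii) gives

$$\|X_t'HX^*\|_q\le c_2q^{1/\gamma_2}\|HX^*\|_q\le c_2^2q^{2/\gamma_2}.$$

Now apply (2) to $\Gamma_{st}^q=\langle Z_s^{\otimes q},Z_t^{\otimes q}\rangle$. The inner product of the means is $\mathbb E(X_t'HX^*)^q$, and $\|Z_t^{\otimes q}\|_4=\|Z_t\|_{4q}^q$. Taking $q$-th roots,

$$\|\Gamma_{st}\|_q\le Cq^{2/\gamma_2}+C\exp\Big(-\frac{c_1|s-t|^{\gamma_1}}{2q}\Big)\,q^{2/\gamma_2-1}(\sqrt n+q).$$

The exponentials sum over $t$ to at most $Cq^{1/\gamma_1}$. Finally $\|\Gamma\|\le\max_s\sum_t|\Gamma_{st}|$, and the maximum costs a factor $m^{1/q}\le e$ in $L^q$. ∎

**Lemma A.3.** *Let $\Delta=\hat\Sigma-\Sigma$ and $T\ge n(\log n)^\kappa$. For any deterministic complex matrix $R$ with $\|R\|\le1$ and any unit vector $u$, we have $\mathbb E\|\Delta R\Delta u\|^2\le C(n/T)^2$.*

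*Proof.* Since $\|\Sigma\|\le1+\phi$, it suffices to treat $\Sigma=I$ and real $R$. Split $1,\dots,T$ into $N\le2T/m$ consecutive intervals of length $m=\lceil(C_1\log T)^{1/\gamma_1}\rceil$, the last possibly shorter. Let $W_j$ be the corresponding sums and $\xi_{jl}=W_jRW_lu$. We must bound $\sum\mathbb E\langle\xi_{jl},\xi_{j'l'}\rangle$ by $Cn^2T^2$.

Sort the four indices and split them into clusters at each gap of two or more. Each summand is a polynomial of degree eight with coefficient sum at most $T^C$. Apply (2) at each gap, monomial by monomial. If $C_1$ is large, making the clusters independent changes the summand by at most $T^{-4}$. After this replacement there are three cases.

* If some cluster is a single index, the expectation is zero.
* There are $O(N)$ quadruples with one cluster. By (3) and Cauchy–Schwarz, each contributes at most $Cn^3m^2$.
* There are $O(N^2)$ quadruples with two clusters of two. If one cluster is $\{j,l\}$, use $\|\mathbb E\xi_{jl}\|=\sup_{\|x\|=1}\mathbb E\langle W_jx,RW_lu\rangle\le Cnm$. Otherwise $W_j$ and $W_l$ are independent, so $\mathbb E\|\xi_{jl}\|^2\le C(nm)^2$. The same bounds hold for $j',l'$, so each quadruple contributes at most $Cn^2m^2$.

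The total is at most $C(Tn^3m+T^2n^2)$. Since $\kappa\ge1/\gamma_1$ and $\log T=\log n+\log(T/n)$, we have $m\le CT/n$, which completes the proof. ∎

**Proof of Lemma 1.** Put $d=n\rho_n$, $\delta=\sqrt{\log n/d}$, $\bar A=\mathbb EA$, $\bar D=\mathbb ED$ and $N=A-\bar A$. All $\bar D_{ii}$ are of order $d$. By the Bernstein inequalities, with high probability $\|N\|+\|D-\bar D\|\le C\delta d$. On this event $M$ is within $C\delta$ of $\bar M=\bar D^{-1/2}\bar A\bar D^{-1/2}$.

Let $\Theta_s=\sum_{i\in\mathcal V_s}\theta_i$ and $b_s=\sum_vB_{sv}\Theta_v$. As in Qin and Rohe (2013), $\bar M=\bar U\bar B\bar U'$, where

$$\bar U_{is}=\sqrt{\theta_i/\Theta_s}\;\mathbf 1\{i\in\mathcal V_s\},\qquad\bar B_{sv}=\sqrt{\Theta_s/b_s}\;B_{sv}\sqrt{\Theta_v/b_v}.$$

Here $\bar U'\bar U=I$ and $\bar B\succeq cI$. Weyl's inequality gives (i).

For (ii) we use a leave-one-out argument (compare Abbe et al., 2020). Let $u$ be a column of $U$, so that $Mu=\nu u$ with $\nu\in[c,1]$. Then $x=D^{-1/2}u$ solves $Ax=\nu Dx$, or equivalently $(I-J)x=y$, where

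$$J=(\nu\bar D)^{-1}\big(N-\nu\operatorname{diag}(N\mathbf 1)\big),\qquad y=(\nu\bar D)^{-1}\bar Ax.$$

We have $\|J\|\le C\delta$. The vector $y$ is constant on communities, and $\|y\|_\infty\le C/\sqrt{nd}$, where $\|\cdot\|_\infty$ is the largest absolute entry.

Fix a deterministic $\nu\in[c,1]$ and a community $s$, and put $h=(I-J)^{-1}\mathbf 1_{\mathcal V_s}$. Define $J^{(i)}$ and $h^{(i)}$ in the same way after setting row and column $i$ of $N$ to zero. On the event above, $\|J^{(i)}\|\le C\delta$. The vector $\nu\bar D(J-J^{(i)})h^{(i)}$ has coordinates

$$\sum_jN_{ij}\big(h^{(i)}_j-\nu h^{(i)}_i\big)\ \text{ at }i,\qquad N_{ij}\big(h^{(i)}_i-\nu h^{(i)}_j\big)\ \text{ at }j\ne i.$$

Row $i$ of $N$ is independent of $h^{(i)}$. By Bernstein's inequality, coordinate $i$ is at most $C\delta d\|h^{(i)}\|_\infty$ in absolute value, except with probability $n^{-4}$. The other coordinates have Euclidean norm at most $2\|N\|\|h^{(i)}\|_\infty$. Hence

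$$\|h-h^{(i)}\|=\|(I-J)^{-1}(J-J^{(i)})h^{(i)}\|\le C\delta\|h^{(i)}\|_\infty,$$

and therefore also $\|h-h^{(i)}\|\le C\delta\|h\|_\infty$.

Row $i$ of $J^{(i)}$ vanishes, so $h_i^{(i)}=\mathbf 1_{\mathcal V_s}(i)$. Taking the maximum over $i$ gives $\|h\|_\infty\le2$ and $\|h-\mathbf 1_{\mathcal V_s}\|_\infty\le C\delta$. A union bound extends this to all $s$ and to a grid of $\nu$ with mesh $1/n$. It then holds for all $\nu$, because $h$ is $C\delta\sqrt n$-Lipschitz in $\nu$.

By linearity, $\|x-y\|_\infty\le C\delta/\sqrt{nd}$. Thus $u$ is entrywise within $C\delta/\sqrt n$ of $\bar D^{1/2}y$, which lies in the span of $\bar U$. So $U=\bar UO$ up to entries of size $C\delta/\sqrt n$, for some $k\times k$ matrix $O$. Since $\|O'O-I\|\le C\delta$, we may take $O$ orthogonal. Its rows are the vectors $x_s$. ∎

**Proof of Theorem 1.** Split $1,\dots,T$ into consecutive intervals of length $m=\lceil T^{1/4}\rceil$, the last possibly shorter. Fix a sign $\varepsilon=\pm1$ and take either the odd or the even intervals. Let $W_1,\dots,W_N$ be the corresponding matrices $\varepsilon W_{\mathcal I}$, and let $S_j=W_1+\dots+W_j$. It suffices to bound $\lambda_{\max}(S_N)$ in these four cases.

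Let $q$ be the least even integer above $3\log T$. For a large constant $C_1$, set

$$a=C_1(\sqrt T+\sqrt n\,q^\kappa)\ \text{ if }\varepsilon=1,\qquad a=C_1\sqrt T\ \text{ if }\varepsilon=-1.$$

*Step 1: the potential.* For symmetric $S$ define

$$F(S)=\min_{u>\lambda_{\max}(S)}\big\{u+a^2\operatorname{tr}(uI-S)^{-1}\big\}.$$

Then $F(S)\ge\lambda_{\max}(S)$ and $F(0)=2a\sqrt n$. At the minimiser, the matrix $H=H(S)=a(uI-S)^{-1}$ is positive definite and has $\|H\|_F=1$.

Call $W$ *admissible* at $S$ if $K=H^{1/2}WH^{1/2}/a\preceq I/2$. In that case $uI-S-W=aH^{-1/2}(I-K)H^{-1/2}\succ0$, and $(I-K)^{-1}\preceq I+K+2K^2$. Using the same $u$ for $S+W$ gives

$$F(S+W)-F(S)\le f(H,W):=\operatorname{tr}(H^2W)+\frac2a\operatorname{tr}(H^2WHW). \tag{5}$$

Write $H_j=H(S_{j-1})$. This matrix depends only on observations at least $m$ periods before those in $W_j$.

*Step 2: every increment is admissible.* If $\varepsilon=-1$, this follows from $W_j\preceq mI$. If $\varepsilon=1$, then $H^{1/2}W_jH^{1/2}\preceq\|\Gamma\|I$, with $\Gamma$ as in Lemma A.2. We have $q^{\kappa+1}+mq^{2/\gamma_2}\le C\sqrt T$. For large $C_1$ and deterministic $H$, that lemma therefore gives $\mathbb E\operatorname{tr}\Gamma^q\le(a/2e)^q$.

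The trace $\operatorname{tr}\Gamma^q$ is a sum of at most $(mn^2)^q$ monomials of degree $2q$ in the observations. By (4), substituting the random matrix $H_j$ adds at most $\exp(C\log^2T-c_1m^{\gamma_1}/2)\le1$ to this bound. Markov's inequality gives $\mathbb P(\|\Gamma\|>a/2)\le2T^{-3}$. So all increments are admissible except with probability $2T^{-2}$.

*Step 3: summing the increments.* Take a deterministic $H=\sum_ih_iv_iv_i'$, with orthonormal $v_i$, $h_i\ge0$ and $\sum h_i^2=1$. Then

$$f(H,W)=\sum_ih_i^2\,v_i'Wv_i+\frac2a\sum_{i,l}h_i^2h_l\,(v_i'Wv_l)^2.$$

By (3) and $\sum h_l\le\sqrt n$, the variable $f(H,W_j)$ has mean $\bar f_j(H)\le Cm\sqrt{n/T}$ and variance at most $C(m+m^2n/T)$.

Let $\zeta_j=f(H_j,W_j)-\bar f_j(H_j)$. This is a polynomial of bounded degree whose coefficient sum and $L^4$ norm are at most $T^C$. Applying (4) to $\zeta_j^2$ gives $\mathbb E\zeta_j^2\le C(m+m^2n/T)$. Applying it to $\zeta_j$ with $\chi=\zeta_i$ gives $|\mathbb E\zeta_i\zeta_j|\le T^{-2}$ for $i<j$. Hence $\mathbb E(\sum\zeta_j)^2\le C(T+mn)$, and $\sum\zeta_j\le\sqrt{nT}$ except with probability $C(1/n+m/T)\le Cn^{-1/2}$.

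Summing (5) now yields $\lambda_{\max}(S_N)\le2a\sqrt n+C\sqrt{nT}$. To finish, note that $nq^\kappa\le C\big(n(\log n)^\kappa+\sqrt{nT}\big)$. ∎

**Proof of Lemma 2.** Suppose $\epsilon$ is small. The singular values of $\hat U'U$ are those of $\tilde U$, so they lie within $\epsilon$ of one. Rotating $\hat U$ does not affect $k$-means, so we may assume $\hat U'U\succeq0$. Then $\|\tilde U_i-\hat U_i\|\le\epsilon\|\hat U_i\|$. The scaled row $\hat x_i$ is thus within $2\epsilon$ of $\tilde U_i/\|\tilde U_i\|$ whenever $\tilde U_i\neq0$. By Lemma 1, for every $i$,

$$\|\hat x_i-x_{s(i)}\|\le2\epsilon+C\sqrt n\,\|\tilde U_i-U_i\|+o(1). \tag{6}$$

The centres $x_1,\dots,x_k$ therefore have $k$-means cost at most $n\tau^2$, where $\tau=C\epsilon+o(1)$. The optimal centres $m_s$ and labels $\hat s(i)$ then satisfy $\sum_i\|m_{\hat s(i)}-x_{s(i)}\|^2\le4n\tau^2$. As $|\mathcal V_s|\ge c_0n$, we can relabel so that $\|m_s-x_s\|\le C\tau$ for all $s$.

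Each row is assigned to its nearest centre, so

$$\|\hat x_i-x_{\hat s(i)}\|\le\|\hat x_i-x_v\|+C\tau\quad\text{for all }v.$$

Squaring gives (ii). If $\hat s(i)\ne s(i)$, taking $v=s(i)$ gives $\sqrt2\le2\|\hat x_i-x_{s(i)}\|+C\tau$, and (6) yields (i). The bound $\mathrm{err}\le C\epsilon^2$ follows from (i) when $\epsilon$ is small, and is trivial otherwise. ∎

**Proof of Theorem 2.** Let $\mathcal E$ be the event that the graph is good and $\|\Delta\|$ is below a small constant. For large $C_0$ it has high probability, by Lemma 1 and Theorem 1.

Let $\oint$ denote $(2\pi i)^{-1}$ times the integral over the circle with diameter $[1+\delta_0/2,\,2+\phi]$. On $\mathcal E$, this circle encloses exactly the top $k$ eigenvalues of both $\Sigma$ and $\hat\Sigma$. The resolvents $R=(zI-\Sigma)^{-1}$ and $\hat R=(zI-\hat\Sigma)^{-1}$ are bounded on it. From $\hat U\hat U'=\oint\hat R$ and $\hat R=R+R\Delta R+\hat R\Delta R\Delta R$ we obtain

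$$\tilde U=U+V_1+V_2,\qquad V_1=\oint R\Delta U(zI-\Lambda)^{-1},\qquad V_2=\oint\hat R\Delta R\Delta U(zI-\Lambda)^{-1}. \tag{7}$$

In particular $\|\tilde U-U\|_F\le C\|\Delta\|$, so Lemma 2(i) applies. For a misclustered vertex, the corresponding row of $V_1$ or of $V_2$ has norm at least $c/\sqrt n$. Hence on $\mathcal E$,

$$\mathrm{err}\le Cn\sum_i\|V_{1,i}\|^4+C\|V_2\|_F^2.$$

By (3), $\mathbb E\|V_{1,i}\|^4\le C/T^2$. By Lemma A.3, $\mathbb E\|V_2\|_F^2\mathbf 1_{\mathcal E}\le C(n/T)^2$. This proves the bound. Exact recovery follows from Markov's inequality, since $n\cdot\mathrm{err}$ is an integer. ∎

**Proof of Theorem 3.** Let $e=\mathbf 1/\sqrt n$, and let $u\in\{\pm n^{-1/2}\}^n$ be the uniform balanced vector that encodes the partition. Then $M=ee'+uu'$, so

$$\Sigma=I+\phi(ee'+uu'),\qquad\mathbb Euu'=\frac{I-ee'}{n-1}.$$

*Step 1: the process.* Put

$$\pi=n^{-3/4},\qquad\ell=\Big\lfloor\Big(\frac{\log n}{2c_1}\Big)^{1/\gamma_1}\Big\rfloor,\qquad\bar\pi=1-(1-\pi)^\ell,\qquad\vartheta=\frac{\phi}{1-\bar\pi}.$$

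Define $\Omega$ by

$$\Big(1-\bar\pi+\frac{\bar\pi}\ell\Big)\Omega=I+\phi ee'-\frac{\bar\pi\vartheta T}{\ell(n-1)}(I-ee').$$

This matrix does not depend on $u$, and $0\prec\Omega\preceq2\Sigma$ for large $n$.

Mark each $t\in\mathbb Z$ with probability $\pi$. For each $t$, draw $\xi_t\sim N(0,1)$, vectors $g_t,g_t^*\sim N(0,\Omega)$, a uniform balanced vector $v_t\in\{\pm n^{-1/2}\}^n$, and $\chi_t\ge0$ whose square is chi-squared with $T$ degrees of freedom. All these draws are independent of one another and of $u$. Put $b_t=\sqrt\vartheta\,\chi_tv_t+g_t^*$ and

$$Y_t=\begin{cases}b_r/\sqrt\ell&\text{if }r\text{ is the latest mark in }(t-\ell,t],\\ \sqrt\vartheta\,\xi_tu+g_t&\text{if that interval has no mark.}\end{cases}$$

Given $u$, this process is centred and stationary, with covariance

$$(1-\bar\pi)(\vartheta uu'+\Omega)+\frac{\bar\pi}\ell\Big(\Omega+\frac{\vartheta T}{n-1}(I-ee')\Big)=\Sigma.$$

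*Step 2: Assumption 2.* For $m\ge\ell$ we have $\alpha(m)=0$. Now let $m<\ell$. Erasing the marks in $(r-\ell,r]$ makes $(Y_t)_{t>r}$ independent of the past, and changes it with probability at most $\bar\pi$. So $\alpha(m)\le2\bar\pi\le n^{-1/2}\le\exp(-c_1m^{\gamma_1})$.

For the moments, let $x$ be a unit vector and $y=\Sigma^{-1/2}x$, so that $\|y\|\le1$. Given the marks, $y'Y_t$ is a centred Gaussian variable of variance at most 2, plus the term $\sqrt{\vartheta/\ell}\,\chi_ry'v_r$ when there is a mark in $(t-\ell,t]$.

We can generate $v_r$ by pairing the coordinates at random and giving each pair opposite random signs. Khintchine's inequality then shows $\|y'v_r\|_q\le\min(1,\sqrt{2q/n})$. Also $\|\chi_r\|_q\le\sqrt T+C\sqrt q$. Using $n\le T\le cn(\log n)^\kappa$, with $C$ independent of $c$,

$$\|y'Y_t\|_q\le\sqrt{2q}+Cn^{-1/(2q)}\sqrt{\frac{qT}{n\ell}}\le\sqrt{2q}+C\sqrt{cq}\;n^{-1/(2q)}(\log n)^{1/\gamma_2-1/2}.$$

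For fixed $\beta\ge0$ we have $n^{-1/(2q)}(\log n)^\beta\le Cq^\beta$. The right side is therefore at most $2q^{1/\gamma_2}$ when $c$ is small.

*Step 3: the true partition is exchangeable with the false ones.* With high probability, no mark lies within $\ell$ of $0$ or $T$, no two marks in $[1,T]$ lie within $\ell$ of each other, and the number $J$ of marks in $[1,T]$ lies in $[T\pi/2,2T\pi]$. Indeed $\ell\pi\to0$, $T\ell\pi^2\to0$ and $T\pi\to\infty$.

Condition on such marks and index them by $1,\dots,J$. Mark $j$ contributes exactly $b_jb_j'$ to $T\hat\Sigma$. There remain $T_0=T-J\ell$ observations of the form $\sqrt\vartheta\,\xi_tu+g_t$. Apply to their time index an orthogonal transformation that sends $(\xi_t)$ to $(\chi_0,0,\dots,0)$, with $\chi_0\ge0$. This preserves their sum of outer products and the joint law of the $g_t$. Hence

$$T\hat\Sigma=\sum_{j=0}^Jb_jb_j'+\Psi,\qquad b_0=\sqrt\vartheta\,\chi_0v_0+g_0^*,\qquad v_0=u.$$

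Here $\chi_0^2$ is chi-squared with $T_0$ degrees of freedom, $g_0^*\sim N(0,\Omega)$, and $\Psi$ is Wishart with scale $\Omega$. The matrix $\Psi$ and all the $\chi_j,v_j,g_j^*$ are mutually independent.

The Hellinger affinity of the chi-squared laws with $T_0$ and $T$ degrees of freedom is

$$\frac{\Gamma((T_0+T)/4)}{\sqrt{\Gamma(T_0/2)\Gamma(T/2)}}=\exp\big(-O((J\ell)^2/T)\big)\to1.$$

We may thus give $\chi_0$ the law of $\chi_1$ at a cost of $o(1)$ in total variation. The pairs $(v_j,b_j)$, $0\le j\le J$, are then independent and identically distributed, and $\hat\Sigma$ is symmetric in them. Any unit vector $\hat u$ computed from $\hat\Sigma$ and independent randomness therefore satisfies

$$\mathbb E(\hat u'u)^2=\frac1{J+1}\mathbb E\sum_{j=0}^J(\hat u'v_j)^2\le\frac1{J+1}\mathbb E\Big\|\sum_{j=0}^Jv_jv_j'\Big\|_F\le\sqrt{\frac1{J+1}+\frac1{n-1}}\to0.$$

If $\hat u\in\{\pm n^{-1/2}\}^n$ encodes the estimated partition, then $\mathrm{err}=(1-|\hat u'u|)/2$. The result follows. ∎

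**Proof of Theorem 4.** If the graph is not good, use independent Gaussian data. Now fix a good graph. Put $\eta=n/T$ and $p=\lfloor\beta n\eta^2\rfloor$, where the small constant $\beta\le1$ is chosen in Step 3. Until then, constants do not depend on $\beta$. If $T\le\sqrt\beta\,n^{3/2}$, then $p\ge\max(1,\beta n\eta^2/2)$.

*Step 1: the process.* Choose $\mathcal S\subset\mathcal V_1$ of size $p$, and put

$$w=\mathbf 1_{\mathcal S}/\sqrt p,\qquad x=(x_2-x_1)/\sqrt2,\qquad v=Ux,\qquad Q=\tfrac1{12}(I+wv'+vw').$$

Draw the $Y_t$ independently from $\frac12N(0,\Sigma+Q)+\frac12N(0,\Sigma-Q)$. Their covariance is $\Sigma$. Since $\|Q\|\le1/4$, we have $\Sigma/2\preceq\Sigma\pm Q\preceq3\Sigma/2$, so Assumption 2 holds.

For independent sub-Gaussian vectors, $\|\Delta\|\le C\sqrt\eta$ with high probability (Vershynin, 2018, Theorem 4.6.1). Expansion (7) then holds, with $\|V_2\|_F\le C\eta$. Let a subscript $\mathcal S$ denote restriction to the rows in $\mathcal S$. Lemma 1 gives $\|U_{\mathcal S}\|_F\le C\sqrt\beta\,\eta$, and (3) gives $\mathbb E\|V_{1,\mathcal S}\|_F^2\le Cp/T\le C\eta^3$. Consequently, with high probability,

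$$\|\tilde U_{\mathcal S}\|_F\le C\eta,\qquad w'\tilde Ux\ge w'V_2x-C\sqrt\beta\,\eta. \tag{8}$$

*Step 2: the second-order bias.* Replacing $\hat R$ by $R$ in $V_2$ costs $O(\eta^{3/2})$. By Lemma 1(i), uniformly on the contour and in spectral norm,

$$R=(z-1)^{-1}I+UG(z)U'+o(1),$$

where $G(z)$ is a bounded $k\times k$ matrix. Moreover $\|U'w\|=o(1)$, while $w'\Delta U$ and $U'\Delta U$ are $O_P(T^{-1/2})$. The residue theorem gives

$$w'V_2x=\oint(z-1)^{-2}\,w'\Delta^2U(zI-\Lambda)^{-1}x+o_P(\eta)=w'\Delta^2y+o_P(\eta),$$

where $y=U(\Lambda-I)^{-2}x$ has bounded norm.

For $Y\sim N(0,S)$ one has $\mathbb E\|Y\|^2YY'=(\operatorname{tr}S)S+2S^2$. Averaging over the two regimes,

$$T\,\mathbb E\Delta^2=(\operatorname{tr}\Sigma)\Sigma+(\operatorname{tr}Q)Q+\Sigma^2+2Q^2.$$

Now $w'\Sigma y=o(1)$, $\operatorname{tr}Q=n/12+O(1)$ and $w'Qy=v'y/12+o(1)$. Also $v'y=x'(\Lambda-I)^{-2}x\ge\phi^{-2}$. Hence

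$$\mathbb E\,w'\Delta^2y\ge\big((12\phi)^{-2}-o(1)\big)\eta.$$

To bound the variance, write $w'\Delta^2y=T^{-2}\sum_{t,r}\xi_t'\zeta_r$, where $\xi_t=(Y_tY_t'-\Sigma)w$ and $\zeta_t=(Y_tY_t'-\Sigma)y$. The sum over $t=r$ has variance at most $CTn^2$. The sum over $t\ne r$ is centred, with second moment at most $2T^2\,\mathbb E(\xi_1'\zeta_2)^2\le CT^2n$. So $w'\Delta^2y$ has variance $o(\eta^2)$.

*Step 3: counting errors.* Fix $\beta$ small enough that (8) and Step 2 give $w'\tilde Ux\ge c\eta$ with high probability. Label the clusters as in Lemma 2. Here $\epsilon=o(1)$, so this labelling errs on $o(n)$ vertices and is the optimal one.

Let $p'$ be the number of vertices of $\mathcal S$ not assigned to cluster 1. By Lemma 2(ii), the other vertices of $\mathcal S$ satisfy $\tilde U_i'x\le o(1)\|\tilde U_i\|$. Cauchy–Schwarz and (8) give

$$c\eta\sqrt p\le\sum_{i\in\mathcal S}\tilde U_i'x\le\big(\sqrt{p'}+o(1)\sqrt p\big)\,C\eta.$$

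Thus $p'\ge cp$, and $\mathrm{err}\ge p'/n\ge c\eta^2$. ∎

**Proof of Theorem 5.** We start with a deterministic inequality. Let $S\succeq0$ have top $k$ eigenvectors $V$, and let $\Pi$ be a projection of rank $k$. Put $\delta=\|(I-\Pi)V\|_F^2$. Then

$$\big(\lambda_k(S)-\lambda_{k+1}(S)\big)\,\delta\le\operatorname{tr}S(VV'-\Pi)\le\lambda_1(S)\,\delta. \tag{9}$$

This holds because the diagonal entries $p_i\in[0,1]$ of $\Pi$ in the eigenbasis of $S$ satisfy $\sum_{i\le k}(1-p_i)=\sum_{i>k}p_i=\delta$.

Let $g=\lambda_k-\lambda_{k+1}\ge\delta_0/2$. Let $U^{(j)}$ hold the top $k$ eigenvectors of $\Sigma_j=P_j\Sigma P_j$, and put

$$\Delta_j=P_j(\hat\Sigma_j-\Sigma)P_j,\qquad\omega_j=\|\Delta_jU^{(j)}\|_F^2+\frac{\|\Delta_j\|_F^2}{n_j},\qquad L_j=\sum_{i\le k}\big(\lambda_i-\lambda_i(\Sigma_j)\big).$$

Suppose that $L_j\le g/2$ and that $\omega_j$ is below a small constant. By interlacing, $\lambda_i(\Sigma_j)\le\lambda_i$ for all $i$, so $\lambda_k(\Sigma_j)\ge\lambda_{k+1}+g/2$. Put $r=n_{j+1}+1-k\ge n_j/(2k)$. By Weyl's inequality, every eigenvalue of $\Sigma_j+\Delta_j$ discarded at stage $j$ is at most

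$$\lambda_{k+1}+\|\Delta_j\|_F/\sqrt r\le\lambda_{k+1}+g/4.$$

A column $u$ of $U^{(j)}$ with eigenvalue $\lambda$ satisfies $\Delta_ju=(\Sigma_j+\Delta_j-\lambda I)u$. It follows that $\|\Delta_ju\|\ge(g/4)\|(I-P_{j+1})u\|$, and so $\|(I-P_{j+1})U^{(j)}\|_F^2\le C\omega_j$.

Apply the upper bound in (9) to $\Sigma_j$, with $\Pi$ the projection onto the span of $P_{j+1}U^{(j)}$. This span has dimension $k$ and lies in the range of $P_{j+1}$, so Ky Fan's maximum principle gives $L_{j+1}\le L_j+C\omega_j$.

Let $J$ be the number of stages and $\omega=\sum_{j<J}\omega_j$. If $\omega$ is below a small constant, induction from $L_0=0$ gives $L_J\le C\omega$. The lower bound in (9) then gives $\|P_JU-U\|_F^2\le C\omega$, and this is trivial for larger $\omega$. By Lemma 2, $\mathrm{err}\le C\omega$.

If $P_j$ and $U^{(j)}$ were deterministic, (3) would give $\mathbb E\omega_j\le Cn_j/T_j$. In fact they depend only on observations at least $T_j$ periods before those in $\hat\Sigma_j$. Since $j\le\log_2n$ and $T\ge n$, we have $T_j\ge cT^{2/5}$. By (4), their randomness adds at most $T^{-2}$ to the bound. Finally $n_j\le2n2^{-j}$ for $j<J$, so

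$$\mathbb E\,\omega\le C\,\frac nT\sum_{j\ge0}(3/4)^j\le C\,\frac nT.\qquad∎$$
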